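# Questionnaires, foregone conclusions and minimal information methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaifman and Vasudevan observed that an agent who minimizes information can fix certain features of her future beliefs just by choosing which question to ask. We determine how much can be fixed by choosing a list of questions. The agent has a strictly positive prior on a finite space. The questions ask for probabilities or expected values, may refer to auxiliary fair coins, and are written down in advance. She updates on the true answers one at a time. For minimum Kullback–Leibler updating, a continuous function from the unknown chances to final beliefs can be uniformly approximated by such lists if and only if it never leaves her farther from the chances, in relative entropy, than her prior was. Jeffrey conditionalization alone yields all these functions. We deduce an exact criterion for when a conclusion can be made foregone. For methods that minimize an f-divergence, with f″ continuous and positive, there are two regimes. If f′, suitably normalized, lies between 1 − 1/r and log r, the characterization is unchanged. Otherwise, as with the chi-square divergence, every continuous function can be approximated on any compact set of chance hypotheses that excludes the prior. We obtain no useful bound on the length of the lists.

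**Keywords** Deceptive updating · Shiftiness · Minimal information · Jeffrey conditionalization · Ensemble control

## 1 Introduction

Let Ω be a finite set with at least two elements, and let Δ be the set of probabilities on it. An agent, Ann, has a strictly positive prior Pr. The objective chances are given by some P ∈ Δ that she does not know. She can ask for the chance of an event, or the expected value of a random variable, and be told the correct answer. She then adopts the probability that agrees with the answer and adds the least information to her current one. Following Gaifman and Vasudevan (2012), we call this method *infomin*.

Friedman and Shimony (1971) showed that infomin can conflict with conditionalization on higher order probabilities. Van Fraassen (1981) found a case in which learning a probability conditional on A, if it has any effect, lowers the probability of A, and Seidenfeld (1987) showed that this is general. Gaifman and Vasudevan call a method *deceptive* when some event loses probability on every answer that changes anything. They call it *shifty* when one question can only lower, and another can only raise, the probability of the same event. The user of a shifty method settles part of what she will believe when she decides what to ask.

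How large is that part? With more than one question, new effects appear. Suppose that B ⊂ A, Pr(A) = 1/2 and Pr(B) = 1/4. A fair coin is to be tossed, and Ann correctly takes it to be fair and independent of Ω. She asks two questions.

(i) What is the chance that either B occurs, or A fails and the coin lands heads?

(ii) What is the chance of heads?

Put s = P(B) − P(A∖B). The first answer is (1+s)/2. Updating on it leaves probability 1/4 for A with heads and for A with tails, and gives (1+s)/4 and (1−s)/4 to the other two combinations. The second answer is 1/2, and afterwards her probability for A is

½ · 1/(2+s) + ½ · 1/(2−s) = 2/(4−s²).

So A gains probability unless nothing changes. Yet both steps are instances of Jeffrey conditionalization, which is not deceptive when used once.

We write ν for the uniform probability on the outcomes of any finite number of coin tosses.

**Definition 1.1** A *questionnaire* is a finite sequence X₁, …, X_N of random variables on Ω × {0,1}ᵏ, for some k. It is a *Jeffrey questionnaire* if each X_j is the indicator of an event. Ann starts from Pr ⊗ ν and updates successively on the constraints E(X_j) = λ_j, where λ_j is the expected value of X_j under P ⊗ ν. The *outcome* F(P) is her final marginal on Ω.

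Let K ⊆ Δ be a nonempty compact set of chance hypotheses, possibly all of Δ. Distances are measured in the ℓ¹ norm.

**Definition 1.2** A continuous function G: K → Δ is *attainable* if, for every ε > 0, there is a questionnaire whose outcome is defined and satisfies ‖F(P) − G(P)‖ < ε for all P ∈ K.

One questionnaire must serve for every P. Its author need not know the chances, and does not see any of the answers. She might be Ann herself. We shall show that, under infomin, the attainable functions are characterized by a single inequality. The same inequality binds an informant who knows the chances and selects true reports at will.

Several earlier results bear on this. The dependence of successive Jeffrey updates on their order is studied by Diaconis and Zabell (1982). Trpin (2020) gives sequences of uncertain but non-misleading observations that take a Jeffrey conditionalizer to near certainty in a falsehood. Kadane et al. (1996) explain why a countably additive Bayesian cannot reason to a foregone conclusion. For infomin, the necessity of our inequality is due to Csiszár (1975).

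Our proof of sufficiency borrows two ideas. One is that a state can be dragged along by slowly changing projections. It goes back to von Neumann (1932), and Danilov and Lambert-Mogiliansky (2017) use sequences of measurements to steer quantum beliefs. Dragging of this sort is what one would use if P were known. The main difficulty here is to treat a continuum of unknown P at once. For that we use the Lie bracket technique of ensemble control (Li and Khaneja 2005; Agrachev et al. 2016).

The two theorems are stated in Sect. 2, and their consequences for deceptiveness are drawn in Sect. 3. Sections 4–6 contain the proofs. The last section considers what the results leave open to Jaynes.

## 2 The limits of steering

When the chances are P, we call

D(P‖Q) = Σ_ω P(ω) log (P(ω)/Q(ω))

the *error* of Q. It is convex and lower semicontinuous in Q, and passing to marginals does not increase it. Pinsker's inequality says that ‖P − Q‖² ≤ 2D(P‖Q).

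We treat infomin as one of a family of methods. Let f be twice continuously differentiable on (0, ∞), with f″ > 0. The method U_f updates Q to the probability Q′ that satisfies the constraint, vanishes wherever Q does, and minimizes

Σ_{ω∈S} Q(ω) f(Q′(ω)/Q(ω)).

Here S is the set of atoms to which some such Q′ gives positive probability, and f(0) is understood as a limit. If there is no such Q′, the update is undefined. By Jensen's inequality, every U_f reduces to Jeffrey conditionalization when the constraint gives the probability of an event.

Rescaling f or adding an affine function does not change the method. We therefore put h = f′ and assume that h(1) = 0 and h′(1) = 1. The relevant condition is

1 − 1/r ≤ h(r) ≤ log r for all r > 0. (2.1)

The upper bound corresponds to infomin. The lower bound corresponds to the Kullback–Leibler divergence with its arguments reversed.

**Theorem 2.1** *Suppose that (2.1) holds. A continuous G: K → Δ is attainable under U_f if and only if*

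D(P‖G(P)) ≤ D(P‖Pr) for all P ∈ K. (2.2)

*Every such G is attainable by Jeffrey questionnaires.*

**Theorem 2.2** *Suppose that (2.1) fails and that Pr ∉ K. Then every continuous G: K → Δ is attainable under U_f.*

Some restriction concerning Pr is needed in Theorem 2.2, since F(Pr) = Pr for every questionnaire.

The power divergences have h(r) = (r^(α−1) − 1)/(α−1), read as log r when α = 1. For r ≠ 1 this is strictly increasing in α, so (2.1) holds exactly when 0 ≤ α ≤ 1. The Hellinger method (α = 1/2) thus falls under the first theorem. The chi-square measure that Gaifman and Vasudevan call D† (α = 2) falls under the second.

The necessity of (2.2) comes from the following lemma.

**Lemma 2.3** *Suppose that (2.1) holds and D(P‖Q) is finite. If Q′ is the U_f update of Q on a linear constraint satisfied by P, then D(P‖Q′) ≤ D(P‖Q).*

*Proof* P is one of the candidates for Q′, so the update is defined and P vanishes off S. Since h(r) → −∞ as r → 0, the minimizer is strictly positive on S. Put r = Q′/Q. Moving from Q′ towards P cannot lower the minimized sum, so Σ_S (P − Q′)h(r) ≥ 0. Hence

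D(P‖Q) − D(P‖Q′) = Σ_S P log r ≥ Σ_S P h(r) ≥ Σ_S Q′h(r) ≥ Σ_S Q′(1 − 1/r) = 1 − Q(S) ≥ 0. ∎

Applying the lemma at each step and taking marginals gives D(P‖F(P)) ≤ D(P‖Pr). Lower semicontinuity extends this to every attainable G. The argument makes no use of how the constraints were chosen, so it also covers an informant who knows P.

## 3 Foregone conclusions and shiftiness

Let d(t‖c) = t log(t/c) + (1−t) log((1−t)/(1−c)).

**Corollary 3.1** *Suppose that (2.1) holds. Let A be a nonempty proper subset of Ω, and let 0 < c ≤ Pr(A). There is a questionnaire with F(P)(A) < c for all P ∈ K if and only if every P ∈ K satisfies*

P(A) < c or d(P(A)‖c) < D(P‖Pr). (3.1)

*In that case a Jeffrey questionnaire suffices.*

*Proof* If F(P)(A) < c ≤ P(A), then

d(P(A)‖c) < d(P(A)‖F(P)(A)) ≤ D(P‖F(P)) ≤ D(P‖Pr).

Conversely, let P satisfy (3.1), so that P ≠ Pr. There is a Q with Q(A) < c and D(P‖Q) < D(P‖Pr). If P(A) < c, take Q = P. Otherwise give A a probability slightly below c, and keep the conditional probabilities of P given A and given its complement, where these are defined.

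Mixing in a little of Pr makes Q strictly positive, and the same Q then works for all chances near P. Cover K by finitely many such neighborhoods, and average the corresponding Q's with a partition of unity. By convexity, the resulting continuous G satisfies (2.2), and G(P)(A) < c on K. Theorem 2.1 and compactness complete the proof. ∎

For c = Pr(A), the chain rule for D shows that (3.1) fails exactly on the line segment from Pr to Pr(·|A). So if K misses this one segment, Ann can arrange to lose confidence in A whatever the answers. If K also misses the segment for the complement of A, she can choose the direction.

The change need not be small. Suppose that one of 1000 tickets has already won a lottery. Ann's prior is uniform, and K consists of the 1000 point masses. Let A be the event that her own ticket lost, and take c = 0.002. Since d(1‖c) = log 500 < log 1000, the corollary applies. There is a fixed list of events such that Jeffrey conditionalizing on their true chances leaves her more than 99.8% sure that she won, whichever ticket did.

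Uncertainty about an unrelated matter will serve as well. Enlarge any Ω by m independent drawings from an urn containing two colors in unknown proportion. Let Ann regard the urn as independent of Ω, with a uniform prior over the proportion. Let K allow every P on Ω and every proportion.

Her prior for the number of red balls drawn is uniform on m+1 values. Its true distribution is binomial, with entropy at most ½ log m + O(1). Her error is therefore at least ½ log m − O(1) throughout K. For a given c, d(t‖c) is bounded in t, so (3.1) holds for large m. Any nonempty proper event of the original Ω can thus be driven below any positive level, with no assumption about its chance or about the proportion in the urn.

## 4 Moving a probability without improving it

An infomin update on a true answer uses up some of Ann's error. But an update of size η uses up an amount of order η², so many small updates can carry her a long way at little cost. We now identify some motions that can be obtained in this manner.

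Let W be a finite set, and consider pairs (P, Q) of probabilities on W with Q strictly positive. We represent Q by θ = log Q, modulo additive constants. To *tilt* Q by a random variable X is to add X to θ. Put

e(X) = E_Q(X) − E_P(X).

This is the derivative of the error in the direction X.

Call a Jeffrey questionnaire over W *proper* if each of its events has chance strictly between 0 and 1 given each w ∈ W. Starting from Q ⊗ ν, it yields a strictly positive marginal Q′ that depends continuously on (P, Q). Call a continuous map (P, Q) ↦ (P, Q′), with Q′ strictly positive, *realizable* if it is a locally uniform limit of maps obtained in this way.

Running two questionnaires in succession, with separate coins, composes their maps. So realizable maps are closed under composition and under locally uniform limits. We may also adjoin fair coins to W, work on the larger space, and take the marginal on W at the end.

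By a *field* we mean a vector field V(P, x) on a Euclidean space, depending on the parameter P, whose trajectories exist for all times. We require V to be smooth in x, with V and its x-derivatives jointly continuous. Let 𝒢 be a set of continuous maps (P, x) ↦ (P, x′) that contains the identity and is closed under composition and locally uniform limits. Say that V is *available* in 𝒢 if its time-t map belongs to 𝒢 for every t ≥ 0. We use the following standard facts, whose proof is recalled in the Appendix.

**Lemma 4.1**

(i) *A field V is available if there are maps in 𝒢 of the form x ↦ x + δV(P, x) + o(δ), locally uniformly as δ ↓ 0.*

(ii) *A field is available if it is a nonnegative linear combination, or a locally uniform limit, of available fields.*

(iii) *If ±V and ±V′ are available and the Lie bracket [V, V′] is a field, then ±[V, V′] are available.*

In the next two lemmas, x = θ and 𝒢 is the set of realizable maps. The vector fields involved are bounded, so their trajectories exist for all times.

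**Lemma 4.2** *For every X, the field −e(X)X is available.*

*Proof* For small η put Y = (1 + ηX)/2. If Y has dyadic values, the coins supply an event whose chance given w is Y(w). Jeffrey conditionalization on its true chance multiplies Q(w) by

Y(w) · E_P(Y)/E_Q(Y) + (1 − Y(w)) · (1 − E_P(Y))/(1 − E_Q(Y)),

which equals

1 − η² e(X)(X(w) − E_Q(X))/(1 − η²E_Q(X)²).

By continuity this map is realizable for non-dyadic Y too. Modulo constants, it adds −η²e(X)X + O(η⁴) to θ. Apply Lemma 4.1(i). ∎

The flow of this field reduces error. The next one conserves it.

**Lemma 4.3** *For all X and Y, the field e(X)Y − e(Y)X is available.*

*Proof* Adjoin a fair coin H with values ±1. Let T = H + ηZ, where Z is a variable on W with |ηZ| < 1/2. For every P, the expected value of T under P ⊗ ν lies strictly between the extremes of T.

The flow of −e(T)T tilts Ann's probability by sT, where ds/dt = −e(T). As a function of s, e(T) is strictly increasing and has a unique zero, which depends continuously on P and on the starting probability. Thus s converges monotonically to that zero. By Dini's theorem the convergence is locally uniform. The limit is the infomin update on the true value of E(T). By Lemma 4.2, any finite succession of such updates therefore induces a realizable map on W.

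Fix Z₀ = 0, Z₁, …, Z_m. Starting from Q ⊗ ν, update on H + ηZ₁, …, H + ηZ_m in turn. Ann's probability remains a product. After step j the coin has been tilted by v_jH, say, with v₀ = 0, and Q has been tilted by

η Σ_{i≤j} (v_i − v_{i−1})Z_i.

The j-th constraint reads tanh v_j = −η e_j(Z_j), where e_j is e evaluated after step j. This gives, in order,

v_j = O(η), e_j = e + O(η²), v_j = −η e(Z_j) + O(η³).

Hence the total tilt of Q is −η² Σ_j e(Z_j − Z_{j−1})Z_j + O(η⁴). By Lemma 4.1(i), the field −Σ_j e(Z_j − Z_{j−1})Z_j is available.

Now take Z_j = Z(2πj/m), where Z(s) = ((cos s − 1)X + (sin s)Y)/√π. As m → ∞, these fields converge uniformly to

−∫₀^{2π} e(Z′(s))Z(s) ds = e(X)Y − e(Y)X. ∎

## 5 Steering in ignorance of the chances

We shall give Ann's beliefs momentum, stored in her opinions about some coins. Her error on W then acts as a potential energy, and her beliefs can swing like a pendulum to any point of lower potential. The direction and duration of the required swing depend on P. The task is to produce this dependence with questions that do not depend on P.

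Let W = {1, …, n} with n ≥ 3. Use the coordinates θ_i = log(Q_i/Q_n) for i < n, and put e_i = Q_i − P_i. Introduce three further real coordinates y₁, y₂, y₃, and the fields

V_{ia} = e_i ∂/∂y_a − y_a ∂/∂θ_i,

R_{ab} = y_a ∂/∂y_b − y_b ∂/∂y_a (a ≠ b).

In this section, 𝒢 is the locally uniform closure of the set of finite compositions of their flows, run forwards or backwards.

**Lemma 5.1** *If Φ ∈ 𝒢, then the map obtained by applying Φ to (P, θ, 0) and discarding y is realizable.*

*Proof* Adjoin three groups of N fair coins with values ±1. Let S_a be the sum of the a-th group divided by √N. Let (θ, y) stand for Q ⊗ ν tilted by Σ_a y_aS_a. Its marginal on W is Q, and

e(S_a) = √N tanh(y_a/√N).

Apply Lemma 4.3 to the pairs (1_{i}, S_a) and (S_a, S_b), in either order, where 1_{i} is the indicator of the i-th atom. The flows preserve this family of probabilities. On it, their fields are ±V_{ia} and ±R_{ab}, with each coefficient y_a replaced by √N tanh(y_a/√N).

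As N → ∞, these fields converge locally uniformly to ±V_{ia} and ±R_{ab}. So their flows converge (see the Appendix), as does any fixed composition of them. This proves the claim for finite compositions, and it passes to limits. ∎

**Lemma 5.2** *For any continuous functions w_i of P, the field Σ_i w_i(P)V_{i1} is available in 𝒢.*

*Proof* Let ℒ be the set of fields V such that ±V are available. Let 𝒜 be the set of functions g(P, θ) such that gR_{ab} ∈ ℒ for all a ≠ b. We use the convention [V, V′] = VV′ − V′V. For {a, b, c} = {1, 2, 3} and functions g, g′ of (P, θ), direct computation gives

[gR_{ab}, g′R_{bc}] = gg′R_{ac}, (5.1)

[V_{ia}, V_{jb}] = −C_{ij}R_{ab}, (5.2)

[V_{ic}, θ_iR_{ab}] = −y_cR_{ab}, [V_{ic}, y_cR_{ab}] = e_iR_{ab}, (5.3)

[V_{i2}, w(P)R_{21}] = w(P)V_{i1}. (5.4)

Here C_{ij} = ∂Q_j/∂θ_i, which is −Q_iQ_j for i ≠ j and Q_i − Q_i² for i = j.

All the trajectories concerned exist for all times. Indeed, gR_{ab} and y_cR_{ab} rotate (y_a, y_b) at a rate that is constant along each trajectory, and under Σ_i w_iV_{i1} the velocity of y is bounded. So Lemma 4.1 applies.

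By (5.1), 𝒜 is an algebra containing the constants. By (5.2), it contains every C_{ij}. Since Q_iQ_n = Σ_{j<n} C_{ij}, it contains Q_iQ_j for all distinct i, j ≤ n. These products determine Q, because for distinct i, j, k,

Q_i² = (Q_iQ_j)(Q_iQ_k)/(Q_jQ_k).

By the Stone–Weierstrass theorem and Lemma 4.1(ii), 𝒜 therefore contains every smooth function of θ. In particular it contains θ_i and Q_i.

Now (5.3) gives e_i ∈ 𝒜, and so P_i = Q_i − e_i ∈ 𝒜. By Stone–Weierstrass again, every continuous function of P is in 𝒜. Apply (5.4) and sum over i. ∎

For use in Sect. 6, we allow the starting probability to depend on P as well.

**Proposition 5.3** *Let K be a compact set of probabilities on a finite set W. Let G₀ and G₁ be continuous maps from K to the strictly positive probabilities on W, with*

D(P‖G₁(P)) < D(P‖G₀(P)) for all P ∈ K.

*For every ε > 0 there is a proper Jeffrey questionnaire that, for every P ∈ K, leads from G₀(P) to within ε of G₁(P).*

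*Proof* By adjoining a fair coin if necessary, we may assume that n ≥ 3. Let θ⁰ and θ⁰ + v be the coordinates of G₀(P) and G₁(P), and let φ(s) be the error at θ⁰ + sv. This function is smooth and convex in s, and φ′(s) = Σ_i v_ie_i. By compactness there is a κ > 0 with φ(0) − φ(1) ≥ κ throughout K. Convexity then gives

φ(0) − φ(s) ≥ κs for 0 ≤ s ≤ 1. (5.5)

The trajectory of Σ_i v_iV_{i1} from (θ⁰, 0) has θ = θ⁰ + sv, where

ds/dt = −y₁, dy₁/dt = φ′(s).

So φ(s) + y₁²/2 is constant. Since φ′(0) ≤ −κ, s begins to increase. By (5.5) it does not stop before reaching 1, which it does at time

τ(P) = ∫₀¹ [2(φ(0) − φ(s))]^(−1/2) ds.

By (5.5) and dominated convergence, τ is finite and continuous on K.

Extend the functions τv_i continuously to all P, and call the extensions w_i. For every P ∈ K, the time-one map of Σ_i w_iV_{i1} takes (θ⁰, 0) to a point whose θ-coordinates are those of G₁(P). Apply Lemmas 5.2 and 5.1, noting that the pairs (P, G₀(P)) form a compact set. ∎

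*Proof of Theorem 2.1* Necessity was shown in Sect. 2. Let G satisfy (2.2), let 0 < ε < 1, and put

K′ = {P ∈ K : D(P‖Pr) ≥ ε²/8},

G₁(P) = (1−η)G(P) + η(P + Pr)/2,

where η = ε/4. Then G₁ is strictly positive and within ε/2 of G. By convexity its error is at most (1 − η/2)D(P‖Pr).

Apply Proposition 5.3 on K′ with G₀ = Pr. This gives a Jeffrey questionnaire with ‖F(P) − G(P)‖ < ε on K′. (If K′ is empty, ask nothing.) For P ∈ K∖K′, both F(P) and G(P) have error below ε²/8, by Lemma 2.3 and (2.2). By Pinsker's inequality, each is at distance less than ε/2 from P. ∎

## 6 Methods that can increase error

When (2.1) fails, there are situations in which a true answer slightly increases Ann's error. Proposition 5.3 lets us put her in such a situation repeatedly, keeping almost all the error gained each time.

We first record a fact about U_f. Suppose that X is nonconstant, that Q and Q′ are strictly positive probabilities with E_{Q′}(X) = λ, and that

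Q′ = Q · h⁻¹(β₀ + β₁X) (6.1)

for some constants β₀, β₁. This is the Lagrange condition, so by convexity Q′ is the update of Q on E(X) = λ.

The two equations Σ Q′ = 1 and Σ Q′X = λ involve Q only through the distribution it gives to X. Their Jacobian in (β₀, β₁) is the Gram matrix of 1 and X for positive weights, and so is nonsingular. By the implicit function theorem, the update keeps the form (6.1), with continuously varying constants, under small changes in λ and in the distribution of X.

**Lemma 6.1** *Suppose that (2.1) fails, and let ε > 0. On some {0,1}ᵏ there are a strictly positive probability q and a nonconstant X with the following properties. The update q′ of q on E(X) = E_ν(X) has the form (6.1), and*

D(ν‖q) < ε, D(ν‖q′) > D(ν‖q).

*Proof* For 0 < a < 1 < b, put z = (b−1)a h(a) + (1−a)b h(b). We claim that a, b and positive numbers x, y can be chosen so that

x h(a) + y h(b) = z, x log a + y log b < 0. (6.2)

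Since h(a) < 0 < h(b), the positive solutions of the equation form a half-line with direction (h(b), −h(a)).

Suppose first that h(s) > log s for some s. The ratio h(r)/log r tends to 1 as r → 1. Taking one of a, b to be s and the other close to 1, we get h(a)/log a < h(b)/log b. Then h(b) log a − h(a) log b < 0, and (6.2) holds far enough along the half-line.

Suppose instead that h(s) < 1 − 1/s for some s. The ratio ρ(r) = r h(r)/(r−1) also tends to 1, and the same choice gives ρ(b) < ρ(a). Hence

z = (b−1)(1−a)(ρ(b) − ρ(a)) < 0.

The half-line then starts at (z/h(a), 0), where z/h(a) > 0, and (6.2) holds near that point. This proves the claim.

Now consider three atoms, and for small η > 0 put

p = (ηx, ηy, 1 − η(x+y)),

q = (η(b−1), η(1−a), 1 − η(b−a)),

r = (a, b, 1), X = h(r).

The pointwise product qr is a probability, and E_{qr}(X) = ηz = E_p(X). By (6.1), qr is the update of q on the value that p gives to E(X). Moreover,

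D(p‖qr) − D(p‖q) = −η(x log a + y log b) > 0,

while D(p‖q) → 0 as η → 0.

Fix η with D(p‖q) < ε. By continuity, both inequalities survive a small change that makes p dyadic. Finally, divide {0,1}ᵏ into three blocks whose chances are given by p, and spread q evenly within each block. ∎

*Proof of Theorem 2.2* Consider continuous maps G from K to the strictly positive probabilities on Ω × {0,1}ʲ, for any j. The error of G at P is D(P ⊗ ν‖G(P)). Call G *accessible* if it can be approximated uniformly on K by Ann's final marginal on Ω and j of the coins, using questionnaires whose updates are all defined and strictly positive. We have two rules.

(a) If G is accessible and G′ has smaller error at every point of K, then G′ is accessible.

To see this, adjoin fair coins so that the two spaces agree, and append the questionnaire of Proposition 5.3, using new coins for its auxiliary tosses. Its effect is continuous in the starting probability, so a sufficiently good approximation to G will serve in place of G.

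(b) If q and q′ are as in Lemma 6.1 and G ⊗ q is accessible, then G ⊗ q′ is accessible.

For this, append the question X, and use (6.1) and the continuity noted after it.

Let M be the supremum, over accessible G, of the minimum error of G on K. The constant Pr is accessible, and Pr ∉ K, so M > 0. Suppose that M is finite. By Lemma 6.1, choose q with D₀ = D(ν‖q) < M, and let γ = D(ν‖q′) − D₀ > 0.

There is a G whose error lies strictly between M − D₀ − γ and M − D₀ throughout K. Take a biased probability for one coin whose error is in this interval, and form its product with (1−t)P + tPr. The latter factor adds at most −log(1−t) to the error, so a small t > 0 will do.

The maximum error of G ⊗ q is less than M, so G ⊗ q is accessible by (a). By (b), G ⊗ q′ is accessible. But its minimum error exceeds M, which is a contradiction.

So M is infinite. Every continuous, strictly positive G: K → Δ has bounded error, and is therefore accessible by (a). Any continuous G: K → Δ is a uniform limit of such maps. ∎

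## 7 What remains open to Jaynes

The theorems concern an agent who applies her method to each answer as it arrives. She retains earlier answers only through their effect on her current probability. She also does not impose the fairness of the coins as a standing constraint, and her opinions about them are moved along the way. The coins cannot simply be omitted: on a space of two atoms, any nontrivial question about Ω alone reveals P. Finally, the proofs pass through several limits, and we do not claim that the questionnaires are short enough to administer.

On the reading of Jaynes offered by Gaifman and Vasudevan, infomin is not used for successive updating at all. New constraints call for choosing a probability afresh. Our results give an additional reason for some such restriction. Suppose that Ann keeps all the answers and applies infomin once, from Pr ⊗ ν, to their conjunction. For the infomin update Q′ of Q on linear constraints satisfied by P, Csiszár (1975) proved that D(P‖Q) = D(P‖Q′) + D(Q′‖Q). Taking marginals, we find that her outcome obeys

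D(P‖F(P)) + D(F(P)‖Pr) ≤ D(P‖Pr).

The second term charges her for moving away from her prior. This excludes the lottery example of Sect. 3: if her ticket lost, each term on the left would exceed 6, while the right side is less than 7. Theorem 2.1 shows that taking the answers one at a time can make this charge arbitrarily small.

For an agent who does update successively by one of the methods U_f, the verdict on infomin is mixed. None of these methods leaves less to the author of the questions, since all of them include Jeffrey conditionalization, and some leave her everything. Infomin guarantees that Ann's error will not grow. Within that bound, and up to an arbitrarily small margin, any continuous dependence of her beliefs on the truth can be settled before she hears the first answer.

## Appendix

We prove Lemma 4.1.

(i) Fix t and a compact set of starting points (P, x). Choose a compact neighborhood of their trajectories up to time t, and a Lipschitz constant L for V in x on it. Put δ = t/N, and apply the given map N times.

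Let r_j be the distance between the j-th iterate and the exact solution at time jδ. As long as the iterates remain in the neighborhood,

r_{j+1} ≤ (1 + Lδ)r_j + o(δ),

uniformly. Since r₀ = 0, we get r_j ≤ N e^(Lt) o(δ) = o(1). So for large N the iterates do remain there, and they converge uniformly to the exact solution.

(ii) Nonnegative multiples amount to a change of time. For a sum, apply (i) to the composition of the time-δ maps of the summands.

For limits, suppose that a field differs from V by at most η on the neighborhood chosen above. By Gronwall's inequality, for small η its trajectories stay within ηt e^(Lt) of those of V up to time t. So locally uniform convergence of fields implies locally uniform convergence of their flows.

(iii) Follow V, V′, −V and −V′ in turn, each for time √δ. By Taylor's theorem, the result is x + δ[V, V′] + O(δ^(3/2)), locally uniformly. Apply (i), and interchange V and V′ to obtain the other sign. ∎
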